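# Generic Nonlinear Networks Need 2M+1 Sensors for M Unmeasured Error Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Errors in a dynamic network can be reconstructed only if different errors produce different outputs. Kahl, Weber and Kschischo proposed a test based on disjoint paths, which asks for one sensor per error source, and left its sufficiency for nonlinear systems open. We study this question for smooth networks of scalar nodes, each of which may depend on its own state. On every influence graph, $M\ge1$ unmeasured error sources require at least $2M+1$ sensors. With fewer sensors, each vector field in a nonempty open set admits two bounded errors with identical outputs, although the error locations and the initial state are known. Some graphs attain this bound. A single unmeasured source is generically reconstructible exactly when it has three paths to the sensors that share only their first node. If errors may target any node and some node is unmeasured, then $k$-sparse errors are generically determined exactly when the spark is at least $2k+2$, one more than for linear networks. Finally, deciding generic invertibility from the graph is coNP-hard.

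---

**A** test for the recoverability of errors is most useful when it needs only the wiring of a network, because the interaction laws are often uncertain. Kahl, Weber and Kschischo [6] developed such a test. They call a set of error nodes independent if node-disjoint paths join it to the sensors. The size of a smallest dependent set is the spark, and their Theorem 7 asserts that an error on fewer than half that many nodes is the unique sparsest explanation of its output.

The proof assumes that independent sets are invertible. This holds for linear networks with generic weights [12]. For nonlinear networks the path condition goes back to Wey [13]. The appendix of [6] lists its sufficiency as an open question, and exceptions are expected there to be pathological. The journal version [7] also leaves the sufficiency of the spark condition open.

Here we show that the exceptions fill open sets of vector fields, and we determine how much the conditions must be strengthened. Throughout, the nodes are scalar, the dynamics are smooth, and every node may depend on its own state.

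The mechanism is visible in a network with one hidden node $v$ and two sensors $a,b$:

$$
\begin{aligned}
\dot x_v&=w,\\
\dot x_a&=1+(x_v-x_a)^2-x_a^2,\\
\dot x_b&=1+(1+x_v-x_b)\big((x_v-x_b)^2-x_b^2\big).
\end{aligned}\tag{1}
$$

Starting from the origin, the errors $w\equiv0$ and $w\equiv2$ both give $x_a=x_b=t$. Two trajectories branch from one state, and the sensors see no difference. Our main result places such a branching, stably under perturbation, in every graph where $j\ge1$ unmeasured sources lie behind a cut of at most $2j$ nodes.

The number $2M+1$ is familiar from Whitney's embedding theorem [14]. The closest result in control theory is due to Busvelle and Gauthier [1]. For one unknown function in a system without network constraints, they show that identifiability is generic with three outputs and is not generic with fewer. Generic observability was studied by Gauthier and Kupka [4] for known inputs and by Joly [5] for networks without inputs. Our sufficient conditions use the transversality method of these works.

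The lower bound needs a different argument. The two trajectories must start from the same state, where the equations for a pair of trajectories are singular. They must also respect an arbitrary graph, in which the cut can be far from the sources.

## Background

### Networks, errors and outputs

Let $g$ be a directed graph on $\mathcal N=\{1,\dots,N\}$ with a loop at every node. Write $I_u$ for the set of nodes with an edge to $u$, so that $u\in I_u$. The admissible vector fields form the space

$$\mathcal F(g)=\prod_{u\in\mathcal N}C^\infty(\mathbb R^{I_u}).$$

It carries the topology of uniform convergence of all derivatives on compact sets and is a Baire space. For $f\in\mathcal F(g)$ and a sensor set $Z\subseteq\mathcal N$, we consider

$$\dot x=f(x)+w,\qquad x(0)=x_0,\qquad y=x_Z,\qquad t\in[0,T].\tag{2}$$

A *trajectory* is an absolutely continuous curve $x$, and its *error* is $w=\dot x-f(x)\in L^1$. The class $\mathcal W_S$ consists of the errors whose components outside $S$ vanish. The nodes of $S$ are called *sources*. An error is *$k$-sparse* if it belongs to some $\mathcal W_S$ with $|S|\le k$.

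**Definition 1.** A class of errors is *determined* for $f$ if any two trajectories of (2) with errors in the class and equal outputs have the same error almost everywhere. The class is

1. *generically determined* if this holds for a residual set of $f\in\mathcal F(g)$;
2. *robustly ambiguous* if, for every $f$ in some nonempty open subset of $\mathcal F(g)$, two different bounded errors in the class give the same output on $[0,T]$.

We call $(S,g,Z)$ *generically invertible* if $\mathcal W_S$ is generically determined.

The two properties exclude each other. Neither depends on $x_0$ or $T$, since we can translate the state and rescale time. Every nonempty open subset of $\mathcal F(g)$ contains polynomial fields. It also contains globally Lipschitz fields whose influence graph is exactly $g$, as required in [6].

### Linked sets, cuts and the spark

A set is *linked* if its nodes can be joined to $Z$ by node-disjoint paths. For a ground set $\mathcal L$, the spark of the gammoid $(\mathcal L,g,Z)$ is the size of a smallest subset of $\mathcal L$ that is not linked.

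For $D\subseteq\mathcal N$, let $\partial D$ be the set of nodes outside $D$ that receive an edge from $D$. We think of $D$ as the set on which two trajectories differ. Given a source set $S$, define the *surplus*

$$\sigma(D)=|\partial D\setminus S|-2|D\cap S|.$$

## Results

All proofs are in the Appendix.

### A lower bound for every graph

**Theorem 2.** *Suppose that some $D\subseteq\mathcal N\setminus Z$ meets $S$ and has $\sigma(D)\le0$. Then $\mathcal W_S$ is robustly ambiguous.*

The choice $D=\mathcal N\setminus Z$ gives a bound that no wiring and no sensor placement can avoid.

**Corollary 3.** *If $(S,g,Z)$ is generically invertible and $M\ge1$ of the sources are not sensors, then at least $2M+1$ sensors lie outside $S$.*

### Sufficient conditions

**Theorem 4.** *Suppose that $\sigma(D)>|S\setminus D|$ for every $D\subseteq\mathcal N\setminus Z$ that meets $S$. Then $(S,g,Z)$ is generically invertible.*

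For one source, Theorems 2 and 4 leave no gap. The resulting criterion also applies when the location of the source is unknown.

**Theorem 5.** *Let $\mathcal L\subseteq\mathcal N$. The 1-sparse errors supported in $\mathcal L$ are generically determined if every $v\in\mathcal L\setminus Z$ has three paths to $Z$ that pairwise share only $v$. Otherwise they are robustly ambiguous.*

### The exact spark threshold

**Theorem 6.** *Let $Z\ne\mathcal N$, $k\ge1$ and $\Gamma=(\mathcal N,g,Z)$.*

1. *If $\operatorname{spark}\Gamma\ge2k+2$, then the $k$-sparse errors are generically determined.*
2. *If $\operatorname{spark}\Gamma\le2k+1$, then they are robustly ambiguous, and the two errors can be chosen with disjoint supports.*

The condition in [6] is $\operatorname{spark}\Gamma\ge2k+1$. For the full ground set, its conclusion therefore fails robustly on every graph where equality holds. It is generically correct whenever the inequality is strict.

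### The gap for several sources

Theorems 2 and 4 differ by the term $|S\setminus D|$. A source outside $D$ can act as a valve: it can hold an interaction at zero and so hide another error. Choosing which valves to close is a hard combinatorial problem.

**Theorem 7.** *Deciding whether $(S,g,Z)$ is generically invertible is coNP-hard, even if only one source is unmeasured.*

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time modification of the path test characterizes generic invertibility.

## Examples

### Example 1: The bound 2M+1 is attained

Take $M$ unmeasured sources, each with an edge to each of $P$ sensors, and allow any further nodes and edges. The sources are linked as soon as $P\ge M$. For $P\le2M$, Theorem 2 gives robust ambiguity. For $P\ge2M+1$, every relevant $D$ satisfies

$$|\partial D\setminus S|\ge2M+1>2|D\cap S|+|S\setminus D|,$$

so Theorem 4 gives generic invertibility.

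### Example 2: A network with spark three

The first example of [6] has 30 nodes, 10 sensors and spark three. A single error is reconstructed there for linear dynamics. Loops do not change the spark, so Theorem 6 applies to this graph with its loops included. For an open set of nonlinear dynamics, two different 1-sparse errors with disjoint supports have the same output. Generic recovery of all 1-sparse errors needs spark four, and that of all 2-sparse errors needs spark six.

## Discussion

For smooth networks with loops, the path condition can underestimate the required number of sensors by a factor of two or more. Knowing the initial state and the error locations does not remove this cost. When all nodes are possible targets, the spark remains the right invariant, and its threshold moves by exactly one.

These statements concern exact data and uniqueness for all errors in a class. They do not exclude the recovery of typical errors, or invertibility within a restricted family such as linear fields. We give no stability estimates. For several known sources, we also give no exact criterion in the range between Theorems 2 and 4.

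# Appendix

## A. Removing the Time Horizon

It suffices to construct a branching for a short time.

**Lemma 8.** *Fix $S^+,S^-,D\subseteq\mathcal N$ and $x_0$. Suppose that every $f$ in a nonempty open set has, on some interval $[0,T_f]$, two different Lipschitz trajectories $x^\pm$ from $x_0$ that agree outside $D$ and have errors in $\mathcal W_{S^\pm}$. Then, for any prescribed initial state and horizon $T$, the same holds on $[0,T]$ for some nonempty open set of fields.*

*Proof.* For rational $\tau>0$ and $n\in\mathbb N$, consider the fields with such a pair on $[0,\tau]$ that is $n$-Lipschitz and satisfies $\|x^+-x^-\|_\infty\ge1/n$. This set is closed by the Arzelà–Ascoli theorem, because the integral equations of the error-free nodes pass to the limit. Countably many such sets cover an open set, so one has an interior point by Baire's theorem. Now rescale time and translate. ∎

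The resulting errors are bounded. They differ, because a given error has only one trajectory from $x_0$.

Our short-time constructions have piecewise smooth errors. The same countable covering shows that, for a fixed horizon, such pairs exist for a nonmeagre set of fields. So our negative results also rule out generic determination within the piecewise smooth class used in the appendix of [6].

## B. Twin Systems of Generic Networks

The *twin system* of $(D,S^+,S^-)$ describes two trajectories that agree outside $D$. It has two variables $x_u^\pm$ for each $u\in D$ and one variable $x_u^+=x_u^-$ for each other node. Its equations are

$$\dot x_u^+=f_u(x^+)\quad(u\notin S^+),\qquad \dot x_u^-=f_u(x^-)\quad(u\notin S^-).$$

For $u$ outside $\bar D=D\cup\partial D$ the two equations coincide and are counted once. An equation *involves* all arguments of its right-hand side. These include the differentiated variable, which we call its *head*.

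The number of equations minus the number of variables is

$$|\partial D|-|S^+\cap\bar D|-|S^-\cap\bar D|-|(S^+\cap S^-)\setminus\bar D|.\tag{3}$$

This is at least $|\partial D|-|S^+|-|S^-|$. For $S^+=S^-=S$ it equals $\sigma(D)-|S\setminus D|$. We call the system *overdetermined* if some set of equations involves fewer variables than it has equations.

The first lemma deals with errors that are merely integrable. Differentiation on sets of positive measure is used in a similar way in [2]. A function is *flat* at a point if it vanishes there together with all its derivatives.

**Lemma 9.** *Let $B$ be a constant matrix and $F$ a smooth map. Suppose that an absolutely continuous curve $\xi$ satisfies $B\dot\xi=F(\xi)$ on a set $\Theta$ of positive measure. Then there is a smooth curve germ $\gamma$ with $\gamma(0)\in\xi(\Theta)$ such that $B\dot\gamma-F(\gamma)$ is flat at $0$ and each $\dot\gamma_j$ is nonzero or flat at $0$.*

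*Proof.* Choose an embedded submanifold $Q$ of least dimension for which $\Theta_1=\{t\in\Theta:\xi(t)\in Q\}$ has positive measure. For almost all $t\in\Theta_1$, the vector $\dot\xi(t)$ is tangent to $Q$.

Let $\varphi$ be smooth on an open part of $Q$. In charts, its non-flat zeros lie in the countably many hypersurfaces $\{\partial^\alpha\varphi=0,\ d\partial^\alpha\varphi\ne0\}$. By minimality of $Q$, these are visited only for a null set of $t\in\Theta_1$.

Shrink $\Theta_1$, keeping positive measure, so that $\xi(\Theta_1)$ lies in one chart, $B|_{TQ}$ has constant rank on $\xi(\Theta_1)$, and a fixed minor of that size is nonzero there. Wherever this minor is nonzero, solve the corresponding rows of $BV=F$ using the corresponding columns, and set the other components of $V$ to zero. This defines a smooth tangent field $V$.

At almost every visited point the full linear system is consistent, so $BV-F$ vanishes there. By the previous paragraph, some visited point has $BV-F$ flat and every ambient coordinate of $V$ nonzero or flat. Take the integral curve of $V$ through that point. ∎

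**Proposition 10.** *For a residual set of $f\in\mathcal F(g)$ the following holds. If two trajectories with errors in $\mathcal W_{S^+}$ and $\mathcal W_{S^-}$ differ exactly on $D$ for a set of times of positive measure, then the twin system of $(D,S^+,S^-)$ is not overdetermined.*

*Proof.* Almost everywhere on this set of times, the derivatives also agree outside $D$. So the twin system holds there, and Lemma 9 gives a germ $\gamma$. Call a variable *moving* if its derivative at $0$ is nonzero. The other variables are *resting*, and their Taylor series are constant. Two distinct equations of the same node $u$ evaluate $f_u$ at different points, since $I_u$ meets $D$.

Suppose that a set of equations outnumbers the variables it involves. Then one of the following holds within this set.

1. The equations involving only resting variables outnumber the resting variables. Their right-hand sides vanish at $\gamma(0)$.
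2. The equations involving a moving variable outnumber the $n$ moving variables. Put $r=2N+1$. The derivatives of orders $0,\dots,r-1$ of their residuals vanish at $0$. These are at least $r(n+1)$ conditions on at most $2N+rn$ Taylor coefficients of $\gamma$.

In either case we obtain a zero of a smooth map $\Xi_f$ from an open set $\Omega$ into a space of larger dimension. The set $\Omega$ is defined by the distinctness of the evaluation points and by the nonzero velocities of the moving variables. Only finitely many such maps occur, and each is affine in $f$.

Polynomials of degree at most $2r-1$ realize arbitrary $(r-1)$-jets at two distinct points. In case 2 every argument curve has nonzero velocity, so composition with it realizes arbitrary $(r-1)$-jets in time. Hence $(q,z)\mapsto\Xi_{f+q}(z)$ is a submersion, where $q$ ranges over the admissible polynomial fields of degree at most $2r-1$. Its zero set has smaller dimension than the space of $q$. Thus $\Xi_{f+q}$ has no zero for almost every $q$.

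The fields for which $\Xi_f$ has a zero in a given compact subset of $\Omega$ therefore form a closed nowhere dense set. Countably many compact sets exhaust $\Omega$. ∎

Polynomials times Gaussians serve equally well in this proof, and they preserve a global Lipschitz condition.

*Proof of Theorem 4.* Let $f$ be as in Proposition 10, and take two trajectories with errors in $\mathcal W_S$ and equal outputs. If they differ at a source, then some $D\subseteq\mathcal N\setminus Z$ meeting $S$ is their difference set for a positive measure of times. This contradicts (3). So they agree on $S$. The remaining coordinates solve the same initial value problem and agree too. ∎

*Proof of Theorem 5.* If the paths exist, every $D\subseteq\mathcal N\setminus Z$ meeting $\mathcal L$ has $|\partial D|\ge3$. By (3), the trajectories agree on $\mathcal L$, and hence everywhere.

Otherwise, Menger's theorem gives some $v\in\mathcal L\setminus Z$ and at most two other nodes that meet all paths from $v$ to $Z$. Let $D$ be the set reachable from $v$ without entering those nodes. Theorem 2, proved next, applies with $S=\{v\}$. ∎

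## C. Branching on an Arbitrary Graph

This section proves Theorem 2. A matching fixes the order to which the trajectories separate at each node. We then construct a power series branching that survives perturbations of $f$, and we realize it by the following theorem.

**Theorem 11** (Malgrange [9]; see also Kuznetsov [8]). *Let $G(s,U,U')$ be a smooth system of $n$ equations for $n$ unknown functions. Let $\hat U\in\mathbb R[[s]]^n$ be a formal solution along which $\det(\partial G/\partial U')$ is a nonzero power series. Then $G=0$ has a smooth solution near $s=0$ with Taylor series $\hat U$.*

### C.1 Orders of separation

Add new sensor nodes that receive edges from all old nodes and influence only themselves. Each raises the surplus of every nonempty $D\subseteq\mathcal N\setminus Z$ by one. Robust ambiguity for the enlarged graph projects to robust ambiguity for the original one. So we may assume that the least surplus among the sets in Theorem 2 is zero. Fix an inclusion-minimal such set $D$ with $\sigma(D)=0$.

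Sources outside $D$ can be held constant by their errors. We delete them. This is permitted because the resulting restriction of vector fields is continuous and onto. Now

$$S\subseteq D,\qquad|\partial D|=2|S|,\qquad\sigma(D_1)>0\ \text{ for every }D_1\subsetneq D\text{ meeting }S.\tag{4}$$

Let $C$ be the set of nodes reachable from $S$ in $g$, including $S$. Since $\partial(C\cap D)\subseteq\partial D$, condition (4) gives $\bar D\subseteq C$.

Call the nodes of $\bar D\setminus S$ *rows*. Introduce one *column* for each node of $D\setminus S$ and two for each source. A row $e$ is adjacent to the columns of the nodes in $I_e\cap D$. For $D_1\subseteq D$, the number of adjacent rows exceeds the number of columns of $D_1$ by $\sigma(D_1)\ge0$. Hall's theorem therefore gives a perfect matching. Let $\mu(e)$ be the node matched to row $e$, and choose the matching to maximize the number of rows with $\mu(e)=e$.

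Form an auxiliary digraph on $D$. For each row $e$ and each $u\in I_e\cap D$, it has an arc

$$u\to\mu(e)\quad\text{of length}\quad[\mu(e)=e]-[u=e],$$

where brackets denote indicator values.

**Lemma 12.** *The auxiliary digraph has no negative cycle. There is a source $v$ from which every node has finite nonnegative distance.*

*Proof.* Rematching along a negative cycle would increase the number of rows with $\mu(e)=e$.

Let $D_1$ be the set reachable from a given source. All rows adjacent to $D_1$ are matched into $D_1$. Hence $\sigma(D_1)\le0$, and $D_1=D$ by (4).

The negative arcs are the arcs $e\to\mu(e)\ne e$. If $\mu(e)$ is not a source, its only column is taken by $e$, so another negative arc leaves it. A negative arc can thus be continued by negative arcs until it reaches a source.

Suppose that a walk from a source has negative length. Stop it when its length first becomes negative and continue it in this way. The result is a negative walk to a source. If every source had such a walk, there would be a negative cycle. ∎

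Let $d_u\ge0$ be the distance from $v$ to $u$, and put $c_e=d_{\mu(e)}-[\mu(e)=e]$. The triangle inequality gives

$$c_e\le d_u-[u=e]\qquad(u\in I_e\cap D).\tag{5}$$

Choose a shortest-path tree. It assigns to each $u\in D\setminus\{v\}$ a parent $\pi(u)$ and a *tree row* $e(u)$ with $\mu(e(u))=u$. For this row, (5) is an equality at both $u$ and $\pi(u)$. The remaining rows are two rows $a,b$ matched to $v$ and one row $a_i$ matched to each source $i\ne v$.

Every row $e$ has a *pivot* $\kappa(e)\in(I_e\cap D)\setminus\{e\}$ with $d_{\kappa(e)}=c_e$. Take $\mu(e)$ if $\mu(e)\ne e$, and $\pi(e)$ otherwise. In particular $c_e\ge0$, and $d_e\ge c_e+1$ for $e\in D\setminus S$.

### C.2 Formal branches

Let $s$ be the time since branching, and write

$$x^\pm=m\pm\delta,\qquad\delta_u=s^{1+d_u}\eta_u\ \ (u\in D),\qquad\delta_u=0\ \ (u\notin D).$$

The twin system of $(D,S,S)$ becomes

$$
\begin{aligned}
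A_u&:=\dot m_u-\tfrac12\big(f_u(x^+)+f_u(x^-)\big)=0&&(u\notin S),\\
\Delta_e&:=s^{-1-c_e}\Big(\dot\delta_e-\tfrac12\big(f_e(x^+)-f_e(x^-)\big)\Big)=0&&(e\text{ a row}).
\end{aligned}\tag{6}
$$

Put $Y=(m,\eta)$ and $\Psi=(sA,\Delta)$. By (5) and Hadamard's lemma, $\Psi$ is a smooth function of $(s,Y,s\dot Y)$. By (4), it has as many components as $Y$.

Let $R=\mathbb R[[s]]$. A *formal branch* consists of admissible Taylor series $f_u$ at the origin, for $u\notin S$, and a solution $Y$ of (6) over $R$ with

$$m(0)=0,\qquad\dot m_u(0)\ne0\ \ (u\notin S),\qquad\eta_u(0)\ne0\ \ (u\in D).$$

Separate the monomials of each Taylor series as

$$f_u=\alpha_u(x_u)+\beta_u(x_u)\,x_{\kappa(u)}+h_u,$$

where $h_u$ contains no monomial of the first two types. The middle term is omitted if $u$ is not a row.

**Lemma 13.** *Subject to the displayed conditions on $Y$, the coefficients of $Y$ and $h$ are free parameters for formal branches. The coefficients of $\alpha$ and $\beta$ are rational functions of them over $\mathbb Q$. At node $u$, the denominators are monomials in $\dot m_u(0)$ and $\eta_{\kappa(u)}(0)$. Each of these formulas also holds for solutions of (6) modulo a sufficiently high power of $s$.*

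*Proof.* For $u\notin S$ we have $x_u^\pm=\dot m_u(0)s+O(s^2)$. Order the unknown coefficients as $\alpha_{u,0},\beta_{u,0},\alpha_{u,1},\beta_{u,1},\dots$.

The coefficient of $s^n$ in $A_u$ is $-\dot m_u(0)^n\alpha_{u,n}$ plus terms in the parameters and earlier unknowns. Since $\delta_u$ vanishes to higher order than $\delta_{\kappa(u)}$, the coefficient of $s^n$ in $\Delta_u$ is $-\dot m_u(0)^n\eta_{\kappa(u)}(0)\beta_{u,n}$ plus such terms. The equations are therefore triangular. ∎

Fix a *reference branch* whose free parameters are algebraically independent over $\mathbb Q$, with $\dot m_u(0)>0$ for $u\notin S$. We will use the following consequence of Lemma 13.

> (∗) If a polynomial over $\mathbb Q$ in the coefficients of $(f,Y)$ is nonzero at some formal branch, then it is nonzero at the reference branch.

### C.3 Surjectivity of the linearization

Let $L$ be the linearization of $\Psi$ with respect to $Y$. The components of $L\tilde Y$ that belong to $sA$ have zero constant term. Let $\mathcal H$ be the space of all vectors of series with this property.

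**Lemma 14.** *At the reference branch and for every $r$, the variations with $\tilde m(0)\in\mathbb R^C$ are mapped by $L$ onto $\mathcal H$ modulo $s^r$.*

*Proof.* By (∗), it suffices to find for each $r$ one formal branch with this property. We construct a family depending on a small $\varepsilon\ne0$, with $\delta_v=s$.

*Step 1: tree rows.* For $e=e(u)$ put

$$f_e=\begin{cases}1+x_{\pi(u)}&\text{if }e=u,\\ 1+x_u&\text{if }e=\pi(u),\\ 1+\Lambda(x_u-x_{\pi(u)})&\text{otherwise},\end{cases}$$

and replace $x_v$ by $\varepsilon x_v$ in these formulas. The equations $\Delta_e=0$ are linear and do not involve $m$.

Let $\mathcal I$ denote integration from $0$. Write $\delta_u=\mathcal I^{d_u}z_u$ with $z_u\in sR$ for $u\ne v$, and put $z_v=\varepsilon\delta_v$. Up to an invertible operation, the equation of row $e=e(u)$ is

$$z_u-z_{\pi(u)}-\Lambda^{-1}\mathcal I^{\,d_e-1-c_e}z_e=0.$$

The last term occurs only in the third case, and only if $e\in D$. Without it, the system is unitriangular along the tree. For a fixed large $\Lambda$ it is therefore invertible over $\mathbb R[[\mathcal I]]$, and all leading coefficients of its solution are nonzero.

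Thus the tree rows determine the $\eta_u$ with $u\ne v$, and $\eta_u(0)\neq0$. Their linearization can be solved for the corresponding $\tilde\eta_u$ with any right-hand side. The dependence on $\eta_v$, and likewise on $\tilde\eta_v$, carries a factor $\varepsilon$.

*Step 2: the rows $a,b$.* Put $m_v=m_a=m_b=s$. If $\delta_a=\delta_b=0$, the functions $f_a,f_b$ from (1) solve the four equations (6) at these nodes. For $\varepsilon\ne0$, correct their $\alpha$ and $\beta$ parts by the recursion of Lemma 13. Both pivots equal $v$, so the corrections tend to zero coefficientwise as $\varepsilon\to0$.

After the elimination in Step 1, the four linearized equations involve only $\tilde m_v,\tilde m_a,\tilde m_b,\tilde\eta_v$. Put $\zeta=s^2\tilde\eta_v$. Their limit as $\varepsilon\to0$ is

$$
\begin{aligned}
\tilde\Delta_a&=-2(\tilde m_v-\tilde m_a),\\
\tilde\Delta_b&=-2(\tilde m_v-\tilde m_b+\zeta-s\tilde m_b),\\
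\tilde A_a&=\tilde m_a'-2\zeta+2s\tilde m_a,\\
\tilde A_b&=\tilde m_b'-2\zeta+2s\tilde m_b-2s^2(\tilde m_v-\tilde m_b).
\end{aligned}
$$

Prescribe the four left-hand sides. The first two equations determine $\tilde m_v$ and $\zeta$. The last two then form a regular linear differential system for $\tilde m_a,\tilde m_b$, with two free initial values.

It remains to achieve $\zeta(0)=\zeta'(0)=0$. For the homogeneous system,

$$\zeta(0)=\tilde m_b(0)-\tilde m_a(0),\qquad\zeta'(0)=\tilde m_b(0).$$

This map of the initial values is invertible, so both conditions can be met. The limiting operator is onto. Hence the operator is onto modulo $s^r$ for small $\varepsilon\ne0$.

*Step 3: the rows $a_i$.* Put $f_{a_i}=1+\lambda_ix_i+x_i^2$. The equation $\Delta_{a_i}=0$ reads $\dot\delta_{a_i}=(\lambda_i+2m_i)\delta_i$. By (5), the quotient $\dot\delta_{a_i}/\delta_i$ lies in $R$. This defines the constant $\lambda_i$ and the series $m_i$ with $m_i(0)=0$. In the linearization, $\tilde m_i$ has the invertible coefficient $-2\eta_i$.

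*Step 4: the remaining equations.* Put $f_u=1$ for $u\notin\bar D$. The equations $A_u=0$ with $u\notin S\cup\{a,b\}$ form a regular differential system for the remaining $m_u$. This system and its linearization are solvable with zero initial values, and $\dot m_u(0)=1$.

We have constructed a formal branch and solved its linearization in block triangular order. Only initial values in $S\cup\{a,b\}\subseteq C$ were varied. ∎

### C.4 The determinant condition

To apply Theorem 11 we differentiate the twin system, following Pryce's structural analysis [10].

The twin equations can be matched bijectively to variables that they involve. To see this, label the two columns of each source by $+$ and $-$. From each $e\in\partial D$, follow $e,\mu(e),\mu(\mu(e)),\dots$ until a source column is reached. These chains use disjoint columns. On each chain, match the equation with the sign of the final column to the variable of the next node with that sign. Match every other equation to its head.

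Among all such bijections, fix one that matches the most equations to their heads. Duality for the assignment problem gives positive integers $\tilde c_E$ and $\tilde d_\xi$ with

$$\tilde d_\xi-\tilde c_E\ge[\xi\text{ is the head of }E]$$

whenever equation $E$ involves variable $\xi$, and with equality on the matching.

Differentiate each equation $E$ exactly $\tilde c_E$ times. The resulting system contains derivatives of $\xi$ of order at most $\tilde d_\xi$. Let $J$ be its Jacobian with respect to these highest derivatives. If $E$ is the equation $\dot x_u^\pm-f_u(x^\pm)=0$, its row has

- the entry $1$ at the head $\xi$, if $\tilde d_\xi=\tilde c_E+1$;
- the entry $-\partial_jf_u(x^\pm)$ at any other variable $\xi=x_j^\pm$ with $\tilde d_\xi=\tilde c_E$;
- zero elsewhere.

**Lemma 15.** *Along the reference branch, $\det J$ is a nonzero power series.*

*Proof.* By (∗) we may modify the branch. For $u\notin S$, both series $x_u^\pm(s)$ are invertible under composition. So the two curves are formal graphs $x_j=\psi_j^\pm(x_u)$.

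Suppose that the $+$ equation at a row $u$ is matched to $x_j^+$ with $j\ne u$. Add to $f_u$ the series

$$\lambda\,\big(x_j-\psi_j^+(x_u)\big)\big(x_{\kappa(u)}-\psi_{\kappa(u)}^-(x_u)\big)^2.$$

It vanishes on both curves, and its gradient vanishes on the $-$ curve. On the $+$ curve the expression being squared equals $2\delta_{\kappa(u)}+O(\delta_u)$, which is nonzero. So only the matched entry of $J$ changes, and it changes by $\lambda$ times a nonzero series.

Treat the $-$ equations symmetrically. At nodes outside $\bar D$, omit the squared factor.

The coefficient of the highest possible power of $\lambda$ in $\det J$ is, up to sign, the product of these nonzero series and the minor of the equations matched to their heads. That minor is unitriangular when ordered by $\tilde d$. Hence $\det J\ne0$ for some real $\lambda$. ∎

### C.5 Reaching the branch point

**Lemma 16.** *There are $f^0\in\mathcal F(g)$ with the reference Taylor series at $0$ and a smooth trajectory $\gamma:[-1,0]\to\mathbb R^N$ with error in $\mathcal W_S$ and $\gamma(0)=0$ that has the following property. Smooth variations of the source paths, with $\gamma(-1)$ fixed, produce exactly the first-order endpoint variations in $\mathbb R^C$.*

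*Proof.* Borel's theorem gives an admissible field $f^1$ with the required Taylor series. Near $t=0$, put $\gamma_i(t)=t$ for $i\in S$ and let the other coordinates follow $f^1$. All velocities are positive. Extend each $\gamma_u$ to an increasing diffeomorphism of $\mathbb R$, and use the coordinates $\tau_u=\gamma_u^{-1}(x_u)$.

Choose a spanning forest of $C$ in $g$, rooted at $S$, with parent map $\rho$. Choose distinct positive numbers $\omega_u$. Define an admissible field $f^2$ by

$$\dot\tau_u=1+\omega_u(\tau_{\rho(u)}-\tau_u)\quad(u\in C\setminus S),\qquad\dot\tau_u=1\quad\text{otherwise}.$$

Put $f_u^0=\chi(\tau_u)f_u^1+(1-\chi(\tau_u))f_u^2$, where $\chi$ equals one near $0$ and has small support. Then $\gamma$ satisfies the equations of $f^0$ outside $S$.

On an initial time interval, the linearization on $C\setminus S$ is $\dot z_u=\omega_u(z_{\rho(u)}-z_u)$, with the source coordinates as controls. Its eigenvalues $-\omega_u$ are distinct. The left eigenvector for $-\omega_u$ is nonzero exactly at $u$ and its non-source ancestors, so it has a nonzero pairing with the control at the root. The Hautus test gives controllability.

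The later linearized flow is invertible, and the final source values can be varied freely. Nodes outside $C$ are unaffected. ∎

Take $x_0=\gamma(-1)$ and select a finite-dimensional family of source paths that realizes these variations. We obtain an endpoint map $p^f(\theta)$. It is smooth in $\theta$ and depends continuously on $f$, together with its derivatives. Moreover, $p^{f^0}(0)=0$, and its derivative there has image $\mathbb R^C$.

### C.6 Persistence

We solve finitely many orders by the implicit function theorem and the rest by recursion. This division is classical for power series solutions; see [3]. Here the starting order of the recursion must be uniform in $f$.

The operator $L$ is of first order in $s\,d/ds$, with coefficients in $R$. Let $L_\nu(n)$ be the square matrix it induces on vectors over $s^nR/s^{n+\nu}R$. Its entries are polynomials in $n$. Let $k_\nu$ be its corank over $\mathbb R(n)$ at the reference branch.

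Lemma 14 gives $\operatorname{corank}L_\nu(0)\le N$, so $k_\nu\le N$. Truncation maps the cokernel of $L_{\nu+1}(n)$ onto that of $L_\nu(n)$, so $k_\nu\le k_{\nu+1}$. Fix $\nu$ with $k_\nu=k_{\nu+1}$.

At any integer $n$ where the two coranks are equal, the map of cokernels is an isomorphism. This means that

$$\text{for every constant vector }z\text{ there is }\tilde Y=O(s^n)\text{ with }L\tilde Y=s^{n+\nu}z+O(s^{n+\nu+1}).\tag{7}$$

By (∗), any coefficient of a minor of these matrices that vanishes at the reference branch vanishes at all formal branches. So the ranks cannot increase at other branches, and neither can the degree in $n$ of any minor. For each of the two matrices, choose a nonzero minor of maximal size. Its leading coefficient stays nonzero nearby, so its roots stay bounded.

Consequently, there is $n_0$ such that (7) holds for all $n\ge n_0$ and all formal branches whose finitely many relevant parameters are close to the reference values. By the last sentence of Lemma 13, it also holds for nearby solutions of $\Psi=O(s^r)$ when $r$ is large. Here we always translate $m(0)$ to the origin.

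*Proof of Theorem 2.* Fix such an $r$ with $r\ge n_0+\nu$ and $r\ge2\nu+1$. By Lemma 15, we may also require that some coefficient of $\det J$ is nonzero at the reference branch and depends on $Y$ only modulo $s^{r-\nu}$.

Consider the finite system $\Psi=O(s^r)$ with $m(0)=p^f(\theta)$. Its unknowns are $\theta$ and the remaining coefficients of $Y$ of order below $r$. Its values lie in $\mathcal H$ modulo $s^r$. By Lemmas 14 and 16, its derivative at the reference branch is onto. So every $f$ in a neighbourhood of $f^0$ has a nearby solution.

Suppose that $\Psi(Y)=O(s^\ell)$ with $\ell\ge r$. Apply (7) with $n=\ell-\nu$ to cancel the coefficient of $s^\ell$. The nonlinear remainder is $O(s^{2n})$, and $2n\ge\ell+1$. Since $n\ge\nu+1$, the correction leaves the matrices $L_\nu$ and $L_{\nu+1}$ unchanged. It also leaves the chosen coefficient of $\det J$ unchanged. Induction gives a formal solution of the twin system with $\det J\ne0$ and $\eta_v(0)\ne0$.

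Write the differentiated system of C.4 in first-order form. Its determinant with respect to the derivatives is $\pm\det J$. Theorem 11 gives a smooth solution with the prescribed Taylor series. The residual of each original equation $E$ is flat at $0$ and has vanishing $\tilde c_E$-th derivative, so it is identically zero.

We obtain two smooth trajectories that leave $p^f(\theta)$, agree outside $D$ and differ at $v$. Precede both by the common trajectory from $x_0$ to $p^f(\theta)$. Lemma 8 completes the proof. ∎

## D. The Spark Threshold

**Lemma 17.** *For $Z\ne\mathcal N$,*

$$\operatorname{spark}(\mathcal N,g,Z)=1+\min\{|\partial D|:\emptyset\ne D\subseteq\mathcal N\setminus Z\}.$$

*Proof.* If $v\in D$, every path from $v$ to $Z$ meets $\partial D$. So $\{v\}\cup\partial D$ is not linked.

Conversely, let $K$ be a set that is not linked. By Menger's theorem, some set $X$ with $|X|<|K|$ meets all paths from $K$ to $Z$. Choose $v\in K\setminus X$ and let $D$ be the set reachable from $v$ without entering $X$. Then $D\cap Z=\emptyset$ and $\partial D\subseteq X$. ∎

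*Proof of Theorem 6.* If the spark is at least $2k+2$, then (3) is positive for every nonempty $D\subseteq\mathcal N\setminus Z$ and all $S^\pm$ of size at most $k$. Proposition 10 gives part 1.

For part 2, take a nonempty $D\subseteq\mathcal N\setminus Z$ with $|\partial D|\le2k$. If $\partial D$ is empty, errors in $D$ never affect the output. Otherwise choose an edge $v\to b$ from $D$ to $\partial D$. Split $(\partial D\setminus\{b\})\cup\{v\}$ into disjoint sets $S^+\ni v$ and $S^-$, each of size at most $k$.

Splitting a cut between two explanations is standard for linear networks [11]. The additional node $b$ will be handled by a fold. Take

$$f^0_v=1,\qquad f^0_b=x_v^2,\qquad f^0_u=0\ \text{ otherwise},$$

and start with $x_v=-1$ and all other coordinates zero. For every $f$ near $f^0$, the error-free trajectory reaches, near time $1$, a point $p$ with $\partial_vf_b(p)=0$. Let $s$ be the time from then on, and put

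$$x^-=p+s\zeta,\qquad x^+=x^-+\delta,\qquad\delta_v=s\alpha,\qquad\delta_u=s^2\eta_u\ \ (u\in D\setminus\{v\}),$$

with $\delta=0$ outside $D$. Impose

$$
\begin{aligned}
s\dot\zeta_u&=-\zeta_u+f_u(x^-)&&(u\notin S^-),\\
s\dot\zeta_u&=-\zeta_u+f_u(x^+)&&(u\in S^-),\\
s\dot\eta_u&=-2\eta_u+s^{-1}\big(f_u(x^+)-f_u(x^-)\big)&&(u\in D\setminus\{v\}),\\
0&=s^{-2}\big(f_b(x^+)-f_b(x^-)\big).
\end{aligned}
$$

These equations imply the twin system of $(D,S^+,S^-)$. By Taylor's formula and $\partial_vf_b(p)=0$, both quotients are smooth at $s=0$. They are close to those of $f^0$, together with their derivatives, when $f$ is close to $f^0$.

For $f^0$ the last equation is $\alpha(2\zeta_v+\alpha)=0$. At $(\zeta_v,\alpha)=(1,-2)$ its derivative in $\alpha$ is $-2$. For nearby $f$ we can therefore eliminate $\alpha$ and obtain

$$s\,\tfrac{d}{ds}(\zeta,\eta)=G(s,\zeta,\eta),$$

where $G(0,\cdot)$ is $C^1$-close to $(f(p)-\zeta,\,-2\eta)$.

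The autonomous field $(s,G)$ thus has a hyperbolic equilibrium on $s=0$. It has exactly one unstable direction, which is transverse to $s=0$. Its unstable manifold is the graph of a smooth solution for small $s$. Since $\alpha(0)$ is close to $-2$, the two trajectories differ. Apply Lemma 8. ∎

## E. Hardness

*Proof of Theorem 7.* We reduce from the independent set problem. Take three disjoint copies of an instance and triple its target. This gives a graph $H$ on $n$ vertices and a number $\ell\le n$ such that the independence number is either at least $\ell$ or at most $\ell-3$.

Build a network with the following nodes, each with a loop:

- an unmeasured source $v$;
- a pool of $n-\ell$ measured sources, and one measured source $h_e$ for each edge $e$ of $H$;
- for each vertex $i$, an unmeasured node $b_i$ that receives edges from $v$ and from the pool;
- for each incidence $i\in e$, a sensor $c_{ie}$ that receives edges from $b_i$ and $h_e$.

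*Suppose that the independence number is at most $\ell-3$.* Any difference set containing $v$ has the form $D=\{v\}\cup\{b_i:i\in K\}$. Let $e(K)$ be the number of edges of $H$ inside $K$.

The $2n$ twin equations at the nodes $b_i$ involve $2+(n+|K|)+(n-\ell)$ variables. Each edge $e=\{i,j\}$ inside $K$ adds four equations, at $c_{ie}$ and $c_{je}$, and three variables. These equations outnumber their variables by

$$\ell-2-\big(|K|-e(K)\big)\ge1,$$

because $K$ contains an independent set of size at least $|K|-e(K)$.

By Proposition 10, for generic $f$ two trajectories with equal outputs agree at $v$. They then agree at all sources, and hence everywhere. The network is generically invertible.

*Suppose that $K$ is independent with $|K|=\ell$.* Define $D$ as above. Each $u\in\partial D$ has exactly one in-neighbour $j(u)$ in $D$. We can also assign to these nodes distinct measured sources $q(u)\in I_u$: use the pool for the $b_i$ with $i\notin K$, and use $h_e$ for $c_{ie}$ with $i\in K$.

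Put $f_u^0=x_{q(u)}x_{j(u)}$ for $u\in\partial D$, let all other components vanish, and take $x_0=0$. On $[0,1]$, prescribe $x_{q(u)}=t\theta_u$ and hold the other sources at zero. For $f^0$, the map

$$\theta\mapsto\big(\partial_{j(u)}f_u(x(1))\big)_{u\in\partial D}$$

is the identity. So it has a small zero for every nearby $f$, and we use this $\theta$.

For $t\ge1$, put $x_v^-=0$ and $x_v^+=t-1$, and keep the unused sources at zero. Determine the states $x_{q(u)}$ from

$$\int_0^1\partial_{j(u)}f_u\big(x^-+\lambda(x^+-x^-)\big)\,d\lambda=0\qquad(u\in\partial D).$$

These equations hold at $t=1$, and their Jacobian in the $x_{q(u)}$ is close to the identity. They can therefore be solved smoothly in terms of the other variables. They imply $f_u(x^+)=f_u(x^-)$ on $\partial D$.

The rest of the twin system is now an ordinary differential equation. Its local solution gives two different trajectories that agree outside $D$. By Lemma 8, $\mathcal W_S$ is robustly ambiguous. ∎
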